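# THE MAXIMUM PRINCIPLE FROM A MEAN-VALUE INEQUALITY

Claude

*Autonomous unpublished manuscript*

This note returns to Boltyanskiy's theorem [1] that a time-optimal process satisfies Pontryagin's maximum principle. We prove it in its original setting: an autonomous system, continuously differentiable in the state, with fixed endpoints and piecewise continuous controls in an arbitrary topological space. The proof rests on one inequality: no value of the Hamiltonian, at any instant and for any control value, exceeds its time average along the optimal process. This gives the maximum condition and the constancy of the Hamiltonian together. Beyond calculus and compactness in Euclidean space, we use only the smooth dependence of solutions of differential equations on their data.

Consider the system
$$
\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}
$$
where $U$ is a topological space, and $f$ and $f_x$ are continuous on $\mathbb R^n\times U$. Controls are piecewise continuous. As usual, each of the finitely many pieces extends continuously to its closed interval, and at a division point the control takes the value of an adjoining piece.

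Fix a control $u(t)$, $0\le t\le T$, with $T>0$, whose trajectory $x(t)$ leads from $x_0$ to $x_1$. The process is *optimal* if no control leads from $x_0$ to $x_1$ in a time less than $T$. Put $A(t)=f_x(x(t),u(t))$. For a row vector $p$, define $\psi(t)$ and $h(p)$, both linear in $p$, by
$$
\dot\psi=-\psi A(t),\qquad \psi(T)=p,\qquad h(p)=\frac1T\int_0^T\psi(t)f(x(t),u(t))\,dt. \tag{2}
$$

We need smooth dependence in the following form [2, Ch. V, Theorem 3.1]. *Let $g(t,y)$ and $g_y(t,y)$ be continuous on $[\alpha,\beta]\times\mathbb R^n$. The pairs $(\lambda,\xi)$ for which the solution of $\dot y=\lambda g(t,y)$, $y(\alpha)=\xi$, exists on $[\alpha,\beta]$ form an open set. On this set $y(\beta)$ is a $C^1$ function of $(\lambda,\xi)$, and its derivatives are found by linearizing the equation.* Applied piece by piece, this also holds for $g(t,y)=f(y,u(t))$.

To vary the control, choose instants $0\le\tau_1\le\dots\le\tau_k\le T$ and points $v_1,\dots,v_k\in U$. The instants may coincide, and may be discontinuities of $u$. Given $z=(z_0,\dots,z_k)$ with $z_0>0$ and $z_1,\dots,z_k\ge0$, cut $u$ at these instants and rescale all the pieces in time by the same factor $z_0/T$. At the $i$-th cut, insert the constant control $v_i$ for a time $z_i$. The resulting control is piecewise continuous and has duration $z_0+\dots+z_k$. Whenever its trajectory exists, it takes $x_0$ to
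$$
F(z)=P_k\circ Q_k\circ\dots\circ P_1\circ Q_1\circ P_0\,(x_0). \tag{3}
$$
Here, with $\tau_0=0$ and $\tau_{k+1}=T$,

- $P_i$ is the solution map of $\dot y=(z_0/T)f(y,u(t))$ from $t=\tau_i$ to $t=\tau_{i+1}$;
- $Q_i$ is the solution map of $\dot y=z_if(y,v_i)$ from $t=0$ to $t=1$.

Formula (3) makes sense for negative $z_i$ as well. The original control corresponds to $z^*=(T,0,\dots,0)$, so $F(z^*)=x_1$.

**Lemma.** *The map $F$ is defined and of class $C^1$ near $z^*$, and for every $p$*
$$
p\,\frac{\partial F}{\partial z_0}(z^*)=h(p),\qquad 
p\,\frac{\partial F}{\partial z_i}(z^*)=\psi(\tau_i)f(x(\tau_i),v_i)\quad(1\le i\le k). \tag{4}
$$

*Proof.* Near $z^*$, (3) is a composition of $C^1$ maps. To obtain (4), note that $\dot\eta=A\eta+b$ implies $\frac{d}{dt}(\psi\eta)=\psi b$.

If only $z_0$ varies, every $Q_i$ is the identity. The derivative of $F$ is then $\eta(T)$, where $\dot\eta=A\eta+f(x(t),u(t))/T$ and $\eta(0)=0$. Hence $p\eta(T)=h(p)$.

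If only $z_i$ varies, with $i\ge1$, the point $x(\tau_i)$ is displaced by $z_if(x(\tau_i),v_i)+o(z_i)$ and then moves under $u$. The derivative of $F$ is $\eta(T)$, where $\dot\eta=A\eta$ and $\eta(\tau_i)=f(x(\tau_i),v_i)$. Hence $p\eta(T)=\psi(\tau_i)\eta(\tau_i)$. ∎

**Theorem 1.** *If the process is optimal, there is a unit vector $p$ such that $h(p)\ge0$ and*
$$
\psi(\tau)f(x(\tau),v)\le h(p)\qquad\text{for all }\tau\in[0,T],\ v\in U. \tag{5}
$$

*Proof.* For each pair $(\tau,v)$, the two inequalities define a closed subset of the unit sphere. By compactness, it suffices to satisfy them for finitely many pairs $(\tau_i,v_i)$. Order these by time and form the map $F$. Let $B$ be a closed ball about $z^*$, of radius $r<T$, inside the neighborhood given by the Lemma. Let $e_0,\dots,e_k$ be the coordinate vectors.

For $0<\varepsilon<r$, let $z^\varepsilon$ minimize
$$
G(z)=|F(z)-x_1|+|z-z^*|^2
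$$
(the norms are Euclidean) on the compact set
$$
K_\varepsilon=\{z\in B:\ z_1,\dots,z_k\ge0,\ \ z_0+\dots+z_k\le T-\varepsilon\}.
$$
This set contains $z^*-\varepsilon e_0$, so $|z^\varepsilon-z^*|^2\le G(z^*-\varepsilon e_0)\to0$ as $\varepsilon\to0$. In particular, $z^\varepsilon$ is interior to $B$ for small $\varepsilon$.

The control given by $z^\varepsilon$ lasts less than $T$, so optimality gives $F(z^\varepsilon)\ne x_1$. Therefore $G$ is differentiable at $z^\varepsilon$. Let $p^\varepsilon$ be the unit row vector in the direction of $x_1-F(z^\varepsilon)$.

A short step from $z^\varepsilon$ in any of the directions $d=-e_0$ or $d=e_i-e_0$ stays in $K_\varepsilon$. Thus $G'(z^\varepsilon)d\ge0$, that is,
$$
p^\varepsilon F'(z^\varepsilon)\,d\le2\langle z^\varepsilon-z^*,d\rangle .
$$
Along some sequence $\varepsilon\to0$, the vectors $p^\varepsilon$ converge to a unit vector $p$. Then $pF'(z^*)d\le0$ for all these $d$. By (4), the direction $-e_0$ gives $h(p)\ge0$, and the direction $e_i-e_0$ gives (5) for the pair $(\tau_i,v_i)$. ∎

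Inequality (5) differs from the one supplied by the needle variations of [1]. There, the time spent on $v$ is taken from $u$ at the same instant, so $v$ is compared with $u(\tau)$. Here it is taken evenly from the whole process, so $v$ is compared with an average that does not depend on $\tau$.

In terms of the function $H(x,\psi,u)=\psi f(x,u)$, the differential equations in (1) and (2) read
$$
\dot x=\partial H/\partial\psi,\qquad \dot\psi=-\partial H/\partial x. \tag{6}
$$

**Theorem 2 (Pontryagin's maximum principle).** *If the process is optimal, there is a nowhere vanishing $\psi(t)$ such that (6) holds and, for every $t\in[0,T]$,*
$$
H(x(t),\psi(t),u(t))=\max_{v\in U}H(x(t),\psi(t),v)\ge0.
$$

*Proof.* Take $p$ from Theorem 1. Since $\psi$ solves a homogeneous linear equation and $\psi(T)\neq0$, it never vanishes. By (5) with $\tau=t$ and $v=u(t)$, the piecewise continuous function $h(p)-H(x(t),\psi(t),u(t))$ is nonnegative. By the definition of $h(p)$, its integral is zero. It therefore vanishes inside every piece, and by one-sided continuity at the division points too. Thus
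$$
H(x(t),\psi(t),u(t))=h(p)\ge0\qquad(0\le t\le T). \tag{7}
$$
With this equality, (5) is the maximum condition. ∎

The accompanying theorem of [1] needs no further argument.

**Theorem 3.** *For an optimal process and the vector $\psi(t)$ obtained in Theorem 2, the function $H(x(t),\psi(t),u(t))$ is a nonnegative constant.*

*Proof.* This is (7). ∎

The method is not confined to minimal time. Suppose that $u$ instead minimizes $\int f^0(x,u)\,dt$, with fixed endpoints and free duration, where $f^0$ satisfies the same assumptions as $f$. Let $J$ be the minimum. Adjoin the accumulated cost as a state coordinate, so that (3) becomes a map $(F^0,F)$. In the proof of Theorem 1, drop the bound on the duration and replace $|F-x_1|$ by
$$
\bigl(\max\{F^0-J+\varepsilon,\,0\}^2+|F-x_1|^2\bigr)^{1/2}.
$$
This quantity equals $\varepsilon$ at $z^*$. By optimality it is positive, and hence differentiable, at every feasible $z$. Take for $p^\varepsilon$ minus its gradient with respect to $(F^0,F)$, a unit vector with nonpositive cost component. The directions $\pm e_0$ and $e_i$ now give $h(p)=0$ and (5). Hence $H=\max_vH=0$ for the extended system, with a nonpositive multiplier for the cost.

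Several of the devices above are borrowed. Inserting arcs of constant control is a form of the $v$-change of time of Dubovitskii and Milyutin [3], who also introduced the passage from finite families of variations to all variations by compactness. Dmitruk and Osmolovskii point out in [4, Remark 4] that insertion gives a smooth endpoint map. The minimization of $G$ proves the case of the Fritz John multiplier rule that we need. It follows McShane's penalty method [5], together with Clarke's device of demanding a slightly better than optimal value so that the residual cannot vanish [6]. Finite-dimensional approximation or penalization also underlies the elementary proofs of Arutyunov and Vinter [7] and of Ioffe [8].

The simplification lies in paying for all the insertions by one uniform rescaling, which leads directly to (5). The route of [1] requires a convex cone of attainability, a theorem that this cone cannot be the whole space at an optimum, a separating hyperplane, and a separate proof of constancy. None of these occurs above. The elementary needle proofs of Korytowski [9] and of Dmitruk and Osmolovskii [4], which allow more general endpoint constraints, prove smoothness in the needle widths, extend the endpoint map to negative widths, and then invoke a multiplier rule. In [4] a fixed-time problem is also treated first. Here smoothness on a full neighborhood is immediate from (3), no multiplier rule is quoted, and the free time is handled directly.

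The closest proofs are those by the $v$-change of time, such as [10], which also covers state constraints. They pass to a new problem in which the old time is a state variable and each subinterval has its own speed, and then translate its optimality conditions back. For the present theorem, one speed for the whole original control is enough, because a function that never exceeds its mean is constant.
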